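# THE WORST-CASE RATE OF NONLINEAR ELIMINATION FOR CONVEX SEMILINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the nonlinearity of a system is removed by nonlinear elimination. The systems have the form $Aw+\phi(w)=0$, where $A$ is a fixed irreducible Stieltjes matrix and $\phi$ is diagonal, convex, and nondecreasing, with given finite bounds on its slopes. Starting from a point with nonnegative residual, the worst residual reduction after $k$ undamped outer steps is of exact order $(\Lambda/k)^k$ as $k\to\infty$. Here $e^\Lambda$ is the ratio of the determinants of two linear Schur complements. The corresponding constant for Newton's method on the whole system is the sum of $\Lambda$ and a log-determinant ratio of the eliminated block. One inner Newton step per outer step already yields the constant $\Lambda$. With a fixed relative inner tolerance, the eliminated nonlinearity is paid for once and not at every outer step. Finally, $\Lambda$ is a submodular function of the eliminated set, so a set minimizing $\Lambda$ plus a price per equation can be found with polynomially many determinant evaluations.

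**Key words.** nonlinear elimination, Newton's method, worst-case rate, Schur complement, submodular function

**AMS subject classifications.** 65H10, 65N22, 65Y20

## 1. Introduction.

Let a system of $n$ nonlinear equations

$$g(w)=0 \tag{1.1}$$

be partitioned as $g=(g_1,g_2)$, $w=(u,v)$. The nonlinear elimination method (NlEm) of Lanzkron, Rose, and Wilkes [8] solves the inner system $g_1(u,v)=0$ for $u=h(v)$ and applies Newton's method to

$$f(v)\equiv g_2(h(v),v)=0. \tag{1.2}$$

The Jacobian of $f$ is a Schur complement of $g'$. The method rests on the expectation that $f$ is less nonlinear than $g$ once the troublesome equations have been placed in $g_1$. The analysis in [8] does not measure this gain. Indeed, its Lipschitz bound for the Schur complement [8, Prop. 3.7] is larger than the bound for $g'$ itself. We ask how much nonlinearity the elimination removes, and where it goes.

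We answer these questions for

$$g(w)=Aw+\phi(w),\qquad \phi(w)=(\phi_1(w_1),\dots,\phi_n(w_n))^T, \tag{1.3}$$

where $A$ is an irreducible Stieltjes matrix and each $\phi_i$ is convex with $0\le\phi_i'\le b_i$. Let $E$ be the set of eliminated indices. Let $S(0)$ and $S(b)$ be the Schur complements obtained by eliminating $E$ from $A$ and from $A+\operatorname{diag}(b)$, and define

$$\Lambda=\Lambda(E)=\log\frac{\det S(b)}{\det S(0)}. \tag{1.4}$$

Let $R_k$ be the largest relative residual that $k$ undamped outer steps can leave, over all such $\phi$ and all starting points with nonnegative residual. Our main result is that, for finite $b$ and all large $k$,

$$c\left(\frac{\Lambda}{k}\right)^k\le R_k\le\left(2\sinh\frac{\Lambda}{2k}\right)^k=\left(\frac{\Lambda}{k}\right)^k(1+o(1)), \tag{1.5}$$

where $c>0$ depends on $A$, $b$, and $E$. Thus $\Lambda=\lim_k kR_k^{1/k}$, and $\Lambda$ is an exact measure of the nonlinearity seen by the outer iteration. The upper bound holds for every $k$ and involves no Lipschitz constant for $g'$. It remains finite when the eliminated slopes are unbounded.

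Taking $E=\emptyset$ gives the constant for Newton's method. For finite $b$ and an irreducible eliminated block we obtain

$$\Lambda_{\text{whole system}}=\Lambda_{\text{outer}}+\Lambda_{\text{inner}}, \tag{1.6}$$

where each term is the exact constant of its own iteration. Elimination therefore conserves nonlinearity and only moves part of it to a smaller system. We show that, for finite $b$, one inner step is enough to obtain the outer constant $\Lambda$. We also show that the inner share need not be paid again at each outer step, and that the trade-off between $\Lambda(E)$ and a price on $E$ can be optimized exactly.

NlEm is now a standard nonlinear preconditioner [4, 7]. Local quadratic convergence with approximate inner solves is established in [8, 16]. For convex systems with M-matrix Jacobians, monotone convergence of Newton's method is classical [12, §13.3], and Milaszewicz [11] proved comparison theorems for the iterates with and without elimination. Brenner [2] proved global monotone convergence of nonlinearly preconditioned Newton methods, and [10] presents such an analysis for an iterative form of NlEm. Ciaramella and Vanzan [5] show that elimination does not worsen the condition number of a strongly convex problem, and they ask for criteria for choosing the variables. To our knowledge, none of these works determines a worst-case rate.

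Several of our tools are borrowed. In one unknown, our one-step estimate is Radzik's inequality for the Newton–Dinkelbach method [13]. Log-determinant potentials, and upper bounds of the form $(C/k)^{k/2}$, come from the theory of quasi-Newton methods [3, 14]. The expansion of a determinant over closed walks is standard in probability [9, Chap. 9].

The iteration is described in §2, and §3 contains the assumptions and three lemmas. In §4 we prove (1.5) and (1.6), and find the exact rate without convexity. Approximate inner solves are treated in §5 and the choice of $E$ in §6. Section 7 gives grid problems for which $\Lambda$ is bounded independently of the mesh.

## 2. Overview of the method.

**2.1. The iteration.** We use the two-level method of [8] without damping, and all linear systems are solved exactly. One iteration has two parts.

1. *Outer step.* Compute $\hat w_k=w_k-g'(w_k)^{-1}g(w_k)$.
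2. *Inner run.* Starting from $\hat w_k$ and holding $v$ fixed, take Newton steps on $g_1(\cdot,v)=0$. Call the result $w_{k+1}$.

In *exact* NlEm, $g_1(w_0)=0$ and every inner run returns the root $h(v)$. Then $g(w_k)=(0,f_k)$ with $f_k=f(v_k)$, and $v_{k+1}=v_k-f'(v_k)^{-1}f_k$. In *approximate* NlEm the inner runs are truncated.

**2.2. A simple example.** Consider

$$2u-v+\phi_1(u)=0,\qquad -u+2v=1,$$

with $\phi_1$ convex and $0\le\phi_1'\le b_1$. The constant for Newton's method is $\log(1+2b_1/3)$, which is unbounded in $b_1$. If the first equation is eliminated, the inner system receives $\log(1+b_1/2)$ and the outer system retains less than $\log(4/3)$. By (1.5), five outer steps reduce any nonnegative residual by a factor below $10^{-6}$, however steep $\phi_1$ is.

## 3. Preliminaries.

**3.1. Assumptions and notation.** Let $N=\{1,\dots,n\}$, $E\subsetneq N$, and $V=N\setminus E$. Block subscripts 1 and 2 refer to $E$ and $V$. The symbols $\le$ and $<$ are understood entrywise, and $\preceq$ denotes the semidefinite order.

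*Assumption* A1. $A$ is symmetric, positive definite, and irreducible, and $a_{ij}\le0$ for $i\ne j$.

*Assumption* A2. Each $\phi_i$ is continuously differentiable and $0\le\phi_i'\le b_i$. Here $b_i\in[0,\infty]$, and $b_i<\infty$ for $i\in V$.

*Assumption* A3. Each $\phi_i$ is convex.

A right-hand side can be absorbed into $\phi$, and positive lower bounds on the slopes into $A$. Under A1 and A2, both $g$ and $g_1(\cdot,v)$ are gradients of strongly convex functions. Hence the root $w^*$ and the function $h$ exist and are unique.

A diagonal matrix $D$ with finite entries $0\le d_{ii}\le b_i$ is called *admissible*. For such $D$ put

$$J(D)=A+D,\qquad Q(D)=\begin{bmatrix}-J_{11}^{-1}A_{12}\\ I\end{bmatrix},\qquad S(D)=J_{22}-A_{21}J_{11}^{-1}A_{12}.$$

Block elimination gives

$$JQ=\begin{bmatrix}0\\ S\end{bmatrix},\qquad J^{-1}=QS^{-1}Q^T+\begin{bmatrix}J_{11}^{-1}&0\\0&0\end{bmatrix}. \tag{3.1}$$

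By A1, $J^{-1}>0$ and every principal submatrix of $J$ has a nonnegative inverse [1, Chap. 6]. Therefore $Q\ge0$ and $S^{-1}=(J^{-1})_{22}>0$. Since $QS^{-1}$ consists of columns of $J^{-1}$, no row of $Q$ vanishes.

Write $D(w)=\phi'(w)$. By the mean value theorem, any two points have an admissible *secant matrix* $\bar D$ with

$$g(w)-g(w')=J(\bar D)(w-w'). \tag{3.2}$$

If A3 holds and $w'\le w$, we may take $D(w')\le\bar D\le D(w)$.

For $r=(r_1,r_2)\in\mathbb R^n$ and $y\in\mathbb R^V$ we use the norms

$$\|r\|^2=r^TA^{-1}r,\qquad |r_1|^2=r_1^TA_{11}^{-1}r_1,\qquad \|y\|_D^2=y^TS(D)^{-1}y.$$

By (3.1),

$$\|r\|^2=|r_1|^2+\|Q(0)^Tr\|_0^2. \tag{3.3}$$

In particular $\|(0,y)\|=\|y\|_0$. By (3.2), $\|g(w)\|$ bounds the energy norm of the error $w-w^*$.

**3.2. Auxiliary results.**

LEMMA 3.1. *Assume* A1. *Let $D'\le D''\le D$ be admissible, and let $\delta=\log\det S(D)-\log\det S(D')$. Then*

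$$S(D)-S(D')=Q(D')^T(D-D')Q(D), \tag{3.4}$$

$$e^{-\delta}S(D)\preceq S(D')\preceq S(D'')\preceq S(D), \tag{3.5}$$

*and for all $y$ and $r$,*

$$\|y\|_D\le\|y\|_{D'}\le e^{\delta/2}\|y\|_D,\qquad \|(I-S(D'')S(D)^{-1})y\|_D\le(1-e^{-\delta})\|y\|_D, \tag{3.6}$$

$$\|(Q(D')-Q(D''))^Tr\|_D\le|r_1|. \tag{3.7}$$

*Proof.* By (3.1), $Q(D')^TJ(D)Q(D)=S(D)$ and $Q(D')^TJ(D')Q(D)=S(D')$. Subtraction gives (3.4).

Let $X=J_{11}(D')^{-1}-J_{11}(D'')^{-1}$, so that $0\preceq X\preceq A_{11}^{-1}$. Then

$$S(D'')-S(D')=D_2''-D_2'+A_{21}XA_{12}\succeq A_{21}XA_{12}\succeq0. \tag{3.8}$$

Thus $S$ is increasing. The eigenvalues of $S(D)^{-1}S(D')$ lie in $(0,1]$ and have product $e^{-\delta}$, so each is at least $e^{-\delta}$. This proves (3.5), and (3.6) follows.

Finally, $(Q(D')-Q(D''))^Tr=-A_{21}Xr_1$. By the Cauchy–Schwarz inequality and (3.8),

$$|y^TA_{21}Xr_1|\le(y^TA_{21}XA_{12}y)^{1/2}(r_1^TXr_1)^{1/2}\le(y^TS(D)y)^{1/2}|r_1|$$

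for every $y$. This is (3.7). □

Since $S(D)\preceq A_{22}+D_2$, the increasing limit $S(b)=\lim_{D\uparrow b}S(D)$ exists even when some $b_i$, $i\in E$, are infinite. This defines $\Lambda$ in (1.4) in all cases allowed by A2.

The next lemma is the usual monotone Newton argument.

LEMMA 3.2. *Assume* A1–A3.

1. *An outer step from any $w$ gives $g(\hat w)\ge0$. If $g(w)\ge0$, then $\hat w\le w$ and $g(\hat w)=(D(w)-\hat D)(w-\hat w)$, where $\hat D$ is the secant matrix of $w$ and $\hat w$.*
2. *If $g(w)\ge0$, then an inner Newton step, or an exact inner solve, gives a point $w'\le w$ with $g(w')\ge0$.*

*Proof.* Convexity gives $g(\hat w)\ge g(w)+g'(w)(\hat w-w)=0$. The rest of part 1 follows from $J^{-1}>0$ and (3.2).

In part 2, $u-u'=J_{11}(D)^{-1}g_1(w)\ge0$, where $D$ is $D(w)$ or a secant matrix. We have $g_1(w')\ge0$ by convexity or by exactness. Also $g_2(w')=g_2(w)-A_{21}(u-u')\ge g_2(w)$. □

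Thus one iteration from any point produces a nonnegative residual. From then on all iterates, inner and outer, form a single decreasing sequence.

LEMMA 3.3. *Assume* A1–A3 *and $g(w)\ge0$. If an inner Newton step leads from $w$ to $w'$, then*

$$|g_1(w')|\le(1-e^{-\tau})|g_1(w)|,\qquad \tau=\log\det J_{11}(D(w))-\log\det J_{11}(D(w')).$$

*Proof.* Let $M$ be a Stieltjes matrix, $G=M^{-1}$, and $t\ge0$. The Sherman–Morrison formula gives

$$\operatorname{adj}(M+te_ie_i^T)=\det M\,\bigl[G+t(G_{ii}G-Ge_ie_i^TG)\bigr].$$

The matrix $G-Ge_ie_i^TG/G_{ii}$ is the inverse of $M$ with row and column $i$ deleted, padded with zeros, and so it is nonnegative. Hence the adjugate is entrywise nondecreasing in the diagonal of $M$.

Write $M=J_{11}(D(w))$ and $\bar M=J_{11}(\bar D)$, with $\bar D$ the secant matrix. It follows that $M^{-1}\ge e^{-\tau}\bar M^{-1}$. Let $r=g_1(w)$ and $r'=g_1(w')=r-\bar MM^{-1}r$. Since $A_{11}^{-1}\bar M=I+A_{11}^{-1}\bar D_1\ge0$ and $r\ge0$,

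$$A_{11}^{-1}r'\le(1-e^{-\tau})A_{11}^{-1}r.$$

Multiply by $r'^T\ge0$ and apply the Cauchy–Schwarz inequality. □

## 4. Exact NlEm.

Let $D_j=D(w_j)$, and let $\bar D_j$ be the secant matrix of $w_j$ and $w_{j+1}$. Multiplying (3.2) by $Q(\bar D_j)^T$ gives $f_j-f_{j+1}=S(\bar D_j)(v_j-v_{j+1})$. Since $f'(v_j)=S(D_j)$,

$$f_{j+1}=\bigl(I-S(\bar D_j)S(D_j)^{-1}\bigr)f_j. \tag{4.1}$$

Fix $A$, $b$, and $E$, and define

$$R_k=\sup\frac{\|f_k\|_0}{\|f_0\|_0}.$$

The supremum is taken over all $\phi$ satisfying A2 and A3 and all $v_0$ with $f_0\ge0$, $f_0\ne0$.

**4.1. The upper bound.**

THEOREM 4.1. *Under* A1–A3, *for every $k\ge1$,*

$$R_k\le\left(2\sinh\frac{\Lambda}{2k}\right)^k\le e^{\Lambda^2/(24k)}\left(\frac\Lambda k\right)^k.$$

*Proof.* By Lemma 3.2, $D_{j+1}\le\bar D_j\le D_j$. Put

$$\delta_j=\log\frac{\det S(D_j)}{\det S(D_{j+1})},\qquad \delta_*=\log\frac{\det S(D_k)}{\det S(0)}.$$

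These numbers are nonnegative, and

$$\delta_0+\dots+\delta_{k-1}+\delta_*\le\Lambda. \tag{4.2}$$

By (4.1) and (3.6),

$$\|f_{j+1}\|_{D_{j+1}}\le e^{\delta_j/2}(1-e^{-\delta_j})\|f_j\|_{D_j}.$$

Also $\|f_0\|_{D_0}\le\|f_0\|_0$ and $\|f_k\|_0\le e^{\delta_*/2}\|f_k\|_{D_k}$. Using (4.2) and the arithmetic-geometric mean inequality twice,

$$\frac{\|f_k\|_0}{\|f_0\|_0}\le e^{\Lambda/2}\prod_{j<k}(1-e^{-\delta_j})\le e^{\Lambda/2}(1-e^{-\Lambda/k})^k=\left(2\sinh\frac\Lambda{2k}\right)^k.$$

The last inequality of the theorem follows from $\sinh x\le xe^{x^2/6}$. □

**4.2. The lower bound.** The preceding proof replaces a smallest eigenvalue by a determinant, which appears wasteful. We show that it is not, because the slopes can be lowered one at a time. The first step is to realize any strictly decreasing chain of Jacobians.

PROPOSITION 4.2. *Assume* A1. *Let $D_0\ge\dots\ge D_k$ be admissible with $D_j\ne D_{j+1}$, and let $z\ge0$, $z\ne0$. Put $T_j=I-S(D_{j+1})S(D_j)^{-1}$. Then*

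$$R_k\ge\|T_{k-1}\cdots T_0z\|_0/\|z\|_0.$$

*The bound is approached by problems in which the first step of each of the $k$ inner runs solves the inner system exactly.*

*Proof.* Fix $\theta\in(0,1)$. We construct each $\phi_i$ from right to left. Let $w_0=0$ and $\phi(0)=(0,z)$, and let $\phi_i'=(D_0)_{ii}$ on $[0,\infty)$.

Suppose that each $\phi_i$ has been fixed to the right of $(w_j)_i$, that $D(w_j)=D_j$, and that $g(w_j)=(0,f_j)$ with $f_j\ge0$, $f_j\ne0$. Then

$$x=J(D_j)^{-1}g(w_j)=Q(D_j)S(D_j)^{-1}f_j>0,\qquad \hat w_j=w_j-x.$$

Extend $\phi_i'$ linearly from the value $(D_j)_{ii}$ at $(w_j)_i$ to the value $(D_{j+1})_{ii}$ at $(w_j-\theta x)_i$, and keep it constant further to the left. This $\phi$ satisfies A2 and A3.

By Lemma 3.2, the inner Newton step from $\hat w_j$ stays in $\{w\le\hat w_j\}$, where $g$ is affine. It therefore lands exactly on $w_{j+1}$, and $D(w_{j+1})=D_{j+1}$. The secant matrix satisfies

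$$D_{j+1}\le\bar D_j\le D_{j+1}+\theta(D_j-D_{j+1}).$$

By (4.1) and (3.4), $f_{j+1}=Q(\bar D_j)^T(D_j-\bar D_j)x$. This vector is nonnegative. It is nonzero because $x>0$, $\bar D_j\ne D_j$, and no row of $Q$ vanishes.

The construction can therefore continue. Later stages change $\phi$ only to the left of $w_{j+1}$ and do not affect the earlier iterates. As $\theta\to0$ we have $\bar D_j\to D_{j+1}$, and (4.1) gives $f_k\to T_{k-1}\cdots T_0z$. □

THEOREM 4.3. *Assume* A1–A3. *If $b$ is finite, there is a constant $c=c(A,b,E)>0$ such that $R_k\ge c(\Lambda/k)^k$ for all sufficiently large $k$. For every $b$ allowed by* A2,

$$\lim_{k\to\infty}kR_k^{1/k}=\Lambda.$$

*Proof.* The case $b=0$ is trivial. Let $b\ne0$ be finite, and let $i_1,\dots,i_q$ be the indices with $b_i>0$. Let $D^{(r)}$ be $\operatorname{diag}(b)$ with the entries $i_1,\dots,i_r$ replaced by zero. Put

$$\Lambda_r=\log\frac{\det S(D^{(r-1)})}{\det S(D^{(r)})},\qquad z_r=Q(D^{(r)})^Te_{i_r}.$$

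Then $\sum_r\Lambda_r=\Lambda$, and $z_r$ is nonnegative and nonzero.

Let $D=D^{(r)}+te_{i_r}e_{i_r}^T$ with $0<t\le b_{i_r}$. By (3.4), $S(D)-S(D^{(r)})$ is a nonzero matrix of rank one with range spanned by $z_r$. It is also positive semidefinite. Hence it is a positive multiple of $z_rz_r^T$, and in particular $\Lambda_r>0$.

Choose positive integers $k_r$ with sum $k$. In phase $r$, pass from $D^{(r-1)}$ to $D^{(r)}$ in $k_r$ steps, each of which lowers $\log\det S$ by $\Lambda_r/k_r$. This is possible by continuity. Each $T_j$ in phase $r$ is a multiple of $z_rz_r^TS(D_j)^{-1}$, and $\det(I-T_j)=e^{-\Lambda_r/k_r}$. A rank-one matrix $T$ has trace $1-\det(I-T)$, so

$$T_jy=(1-e^{-\Lambda_r/k_r})\,\frac{z_r^TS(D_j)^{-1}y}{z_r^TS(D_j)^{-1}z_r}\,z_r.$$

The quotient equals 1 when $y=z_r$. At the first step of phase $r\ge2$, with $y=z_{r-1}$, it equals

$$\gamma_r=\frac{z_r^TS(D^{(r-1)})^{-1}z_{r-1}}{z_r^TS(D^{(r-1)})^{-1}z_r}.$$

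This number does not depend on $k$, and it is positive because $S^{-1}>0$. Proposition 4.2 with $z=z_1$ now gives

$$R_k\ge c_0\prod_{r=1}^q(1-e^{-\Lambda_r/k_r})^{k_r},\qquad c_0=\gamma_2\cdots\gamma_q\frac{\|z_q\|_0}{\|z_1\|_0}. \tag{4.3}$$

Let $k$ be so large that all the numbers $x_r=k\Lambda_r/\Lambda$ are at least 1. Obtain the $k_r$ by rounding the $x_r$ up or down so that their sum remains $k$. Then

$$\sum_rk_r\log\frac{k_r}{x_r}\le\sum_r\frac{k_r(k_r-x_r)}{x_r}=\sum_r\frac{(k_r-x_r)^2}{x_r}\le q.$$

Since $1-e^{-x}\ge xe^{-x/2}$, (4.3) yields $R_k\ge c_0e^{-\Lambda/2-q}(\Lambda/k)^k$.

Together with Theorem 4.1, this proves the limit for finite $b$. In general, $R_k$ is nondecreasing in $b$, so we apply the lower bound to finite $b'\le b$ and let $b'\uparrow b$. □

The constant $c$ may be small when many equations are nonlinear. The extremal $\phi$ depends on $k$, so there is no conflict with the eventual quadratic convergence for a fixed smooth $\phi$.

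For finite $b$ and $X\subset N$, define

$$\ell(X)=\log\frac{\det(A+\operatorname{diag}(b))_X}{\det A_X},\qquad \ell(\emptyset)=0,$$

where the subscript denotes a principal submatrix.

COROLLARY 4.4. *Assume* A1–A3 *and let $b$ be finite. Then*

$$\ell(N)=\Lambda(E)+\ell(E). \tag{4.4}$$

*Here $\ell(N)$ is the exact constant $\lim kR_k^{1/k}$ for Newton's method on the whole system. If $A_{11}$ is irreducible, $\ell(E)$ is the exact constant for Newton's method on the inner system.*

*Proof.* Equation (4.4) follows from $\det J=\det J_{11}\det S$. For the other statements apply Theorem 4.3, with nothing eliminated, to $A$ and to $A_{11}$. □

If $A_{11}$ is reducible, $\ell(E)$ is the sum of the constants of its irreducible blocks. The corollary can be applied again within each block, so the constants also add over the levels of the recursive method of [8, §6].

**4.3. The rate without convexity.** If A3 is dropped, the same two matrices determine the worst case, but through an eigenvalue.

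THEOREM 4.5. *Assume* A1, *and let $\kappa$ be the largest eigenvalue of $S(0)^{-1}S(b)$. Over all $\phi$ satisfying* A2 *and all $v_0$ with $f_0\ne0$,*

$$\sup\|f_k\|_0/\|f_0\|_0=(\kappa-1)^k.$$

*Thus undamped exact NlEm always converges if $\kappa<2$. If $\kappa>2$, it has a cycle of period two for some $\phi$.*

*Proof.* Both $S(D_j)$ and $S(\bar D_j)$ lie between $S(0)$ and $\kappa S(0)$. Write (4.1) as $f_{j+1}=(S(D_j)-S(\bar D_j))S(D_j)^{-1}f_j$. After a congruence that takes $S(0)$ to $I$, the two factors have norms at most $\kappa-1$ and 1. This is the upper bound.

Conversely, take an admissible $D$ with $0<d_{ii}<b_i$ whenever $b_i>0$. Let $S(D)y=\kappa'S(0)y$ with $\kappa'$ the largest eigenvalue, and set $v_j=(1-\kappa')^jy$ and $w_j=Q(D)v_j$ for $0\le j\le k$. By modifying $t\mapsto d_{ii}t$ near the finitely many points $(w_j)_i$, we obtain a $\phi$ that satisfies A2 and has $\phi(w_j)=Dw_j$ and $D(w_j)=0$. Then $g(w_j)=(0,S(D)v_j)$ and $f'(v_j)=S(0)$. Hence the $v_j$ are the NlEm iterates, and $f_k=(1-\kappa')^kf_0$.

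Letting $D\uparrow b$ gives the lower bound. If $\kappa>2$, we can by continuity choose $D$ with $\kappa'=2$, which gives the cycle. □

## 5. Approximate NlEm.

Throughout this section $g(w_0)\ge0$, but $g_1(w_0)$ need not vanish. For a point $w$ with $D=D(w)$, define

$$\mu=|g_1(w)|,\qquad p=Q(D)^Tg(w),\qquad \nu=\|p\|_D.$$

The $v$-part of the outer step from $w$ is $-S(D)^{-1}p$.

**5.1. Bounding one iteration.** Write $w,\hat w,w'$ for $w_k,\hat w_k,w_{k+1}$, and let primed quantities refer to $w'$. Let $\bar D$ be the secant matrix of $w$ and $w'$. By Lemma 3.2, $D'\le\bar D\le D$.

LEMMA 5.1. *Assume* A1–A3, *and let $\delta_*=\log\det S(D)-\log\det S(0)$. Then*

$$\max(\nu,\mu)\le\|g(w)\|\le\sqrt2\,e^{\delta_*/2}(\nu+\mu), \tag{5.1}$$

$$|g_1(\hat w)|\le\nu+\mu, \tag{5.2}$$

$$p'=\bigl(I-S(\bar D)S(D)^{-1}\bigr)p+(Q(\bar D)-Q(D))^Tg(w)+(Q(D')-Q(\bar D))^Tg(w'). \tag{5.3}$$

*Proof.* The first inequality in (5.1) follows from (3.1), (3.3), and $J^{-1}\preceq A^{-1}$. By (3.6) and (3.7), $\|Q(0)^Tg(w)\|_0\le e^{\delta_*/2}(\nu+\mu)$. With (3.3) this gives the second.

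For (5.2), put $y=S(D)^{-1}p$. By (3.1), the $u$-part of $w-\hat w$ is $x+\tilde x$, where

$$x=-J_{11}^{-1}A_{12}y,\qquad \tilde x=J_{11}^{-1}g_1(w).$$

Lemma 3.2 gives $0\le g_1(\hat w)\le D_1(x+\tilde x)$. Since $A_{11}^{-1}\ge0$, it follows that $|g_1(\hat w)|\le|D_1x|+|D_1\tilde x|$. By (3.8),

$$\nu^2=y^TS(D)y\ge(A_{12}y)^T(A_{11}^{-1}-J_{11}^{-1})A_{12}y=x^T(D_1+D_1A_{11}^{-1}D_1)x\ge|D_1x|^2.$$

Similarly,

$$\mu^2=\tilde x^T(A_{11}+2D_1+D_1A_{11}^{-1}D_1)\tilde x\ge|D_1\tilde x|^2.$$

This proves (5.2).

Finally, multiplying (3.2) by $Q(\bar D)^T$ gives

$$Q(\bar D)^T(g(w)-g(w'))=S(\bar D)(v-v')=S(\bar D)S(D)^{-1}p,$$

which rearranges to (5.3). □

**5.2. Convergence theorems.** We give two theorems. The first concerns a fixed relative tolerance, and its outer bound is uniform in the eliminated slopes. The second concerns a fixed number of inner steps.

THEOREM 5.2. *Assume* A1–A3 *and let $0<\eta<1$. Stop each inner run as soon as $|g_1|\le\eta|g_1(\hat w_k)|$. Then every run terminates, and for $k\ge1$*

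$$\|g(w_k)\|\le\frac{3e^{\Lambda/2}}{\sqrt\eta}\left(\frac\Lambda k+3\sqrt\eta\right)^k\|g(w_0)\|. \tag{5.4}$$

*If $b$ is finite, the first $k$ inner runs together contain at most*

$$k+\max\{e\,\ell(E),\;k\log(1/\eta)\} \tag{5.5}$$

*Newton steps.*

*Proof.* All iterates decrease. Hence the numbers $\tau$ of Lemma 3.3, summed over all steps of all runs, total at most

$$\log\det J_{11}(D(w_0))-\log\det A_{11}<\infty.$$

They tend to zero, so every run terminates. For finite $b$ their total is at most $\ell(E)$.

Discard the last step of each of the first $k$ runs, and let $M$ steps remain. Within one run the remaining steps did not meet the stopping test, so by Lemma 3.3 the product of their $\tau$'s is at least $\eta$. If $M>0$, the arithmetic-geometric mean inequality gives

$$\eta^k\le(\ell(E)/M)^M.$$

If $M\ge e\,\ell(E)$, the right side is at most $e^{-M}$. This proves (5.5).

For (5.4), let $s=\sqrt\eta$ and $\sigma=\nu+\mu/s$. Then $\mu\le s\sigma$, and (5.2) gives $\mu'\le s^2\sigma$. Let $\delta=\log\det S(D)-\log\det S(D')$. By (5.3), (3.6), and (3.7),

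$$\nu'\le e^{\delta/2}(\delta\nu+\mu+\mu').$$

Consequently $\sigma'\le e^{\delta/2}(\delta+3s)\sigma$. Multiply these inequalities over $k$ iterations and use (4.2) and the arithmetic-geometric mean inequality. By (5.1), $\sigma_0\le2\|g(w_0)\|/s$ and $\|g(w_k)\|\le\sqrt2e^{\delta_*/2}\sigma_k$. Since $2\sqrt2<3$, (5.4) follows. □

For example, take $\eta=1/144$. The residual is then reduced by a factor $\varepsilon<1$ within $K=O(1+\Lambda+\log(1/\varepsilon))$ outer steps and a total of $O(K+\ell(E))$ inner steps, with absolute constants. The term $\ell(E)$ is added to $K$, although the inner system is solved $K$ times.

THEOREM 5.3. *Assume* A1–A3 *and let $b$ be finite. Let every inner run consist of exactly $m\ge1$ steps. Let $R_k^{(m)}$ be the supremum of $\|g(w_k)\|/\|g(w_0)\|$ over all $\phi$ and all $w_0$ with $g(w_0)\ge0$, $g(w_0)\ne0$. Then*

$$\lim_{k\to\infty}k\bigl(R_k^{(m)}\bigr)^{1/k}=\Lambda(E).$$

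Thus the constant drops from $\ell(N)$ to $\ell(N)-\ell(E)$ when one inner step is added, and further inner steps do not change it.

*Proof.* On the problems of Proposition 4.2 the iterates are those of exact NlEm. The lower bound of Theorem 4.3 therefore applies to $R_k^{(m)}$.

For the upper bound, let $C$ denote constants depending only on $A$, $b$, and $E$. For one iteration let $\epsilon$ be the largest entry of $D-D'$. The sum of the $\epsilon$'s over all iterations is at most $\beta=\sum_ib_i$.

Every Jacobian and secant matrix met during the iteration lies between $J(D')$ and $J(D)$. Lemma 3.2 and (5.1) therefore give $|g_1(\hat w)|\le C\epsilon(\nu+\mu)$. By Lemma 3.3, the first inner step multiplies $|g_1|$ by at most $C\epsilon$, and later steps do not increase it. Hence

$$\mu'\le C\epsilon^2(\nu+\mu).$$

The function $Q$ is Lipschitz on the compact set of admissible matrices, and its second block is constant. So (5.3) and (3.6) give

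$$\nu'\le e^{\delta/2}\bigl(\delta\nu+C\epsilon(\mu+\mu')\bigr).$$

Fix $s\in(0,1)$ and put $\sigma=\nu+\mu/s$. Since $\epsilon\le\beta$, we obtain

$$\sigma'\le e^{\delta/2}\bigl(\delta+C\epsilon s+C\epsilon^2/s\bigr)\sigma.$$

At most $\beta/s^2$ iterations have $\epsilon>s^2$, and each of them multiplies $\sigma$ by at most a constant depending on $s$. In the other $k'\ge k-\beta/s^2$ iterations the factor is at most $e^{\delta/2}(\delta+2C\epsilon s)$. With (4.2) and (5.1),

$$\|g(w_k)\|\le C_s\left(\frac{\Lambda+2C\beta s}{k'}\right)^{k'}\|g(w_0)\|,$$

where $C_s$ does not depend on $k$, $\phi$, or $w_0$. Thus $\limsup k(R_k^{(m)})^{1/k}\le\Lambda+2C\beta s$. Let $s\to0$. □

## 6. Choosing the equations.

The selection of $g_1$ is identified in [8, §2.1] as often the most difficult part of using NlEm. For the present class, Theorem 4.3 supplies an objective function. We first express it in terms of the graph of $A$.

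Put $P_{ij}=-a_{ij}/a_{ii}$ for $i\ne j$, $P_{ii}=0$, and $\xi_i=a_{ii}/(a_{ii}+b_i)$, with $\xi_i=0$ if $b_i=\infty$. Give a closed walk $\omega=(i_0,i_1,\dots,i_m)$, $i_m=i_0$, the nonnegative weight

$$W(\omega)=\frac1m\,P_{i_0i_1}\cdots P_{i_{m-1}i_m}\,(1-\xi_{i_1}\cdots\xi_{i_m}).$$

PROPOSITION 6.1. *Under* A1 *and* A2,

$$\Lambda(E)=\sum_{i\in V}\log\left(1+\frac{b_i}{a_{ii}}\right)+\sum_{\omega\text{ meets }V}W(\omega). \tag{6.1}$$

*Proof.* Let $b$ be finite and $\Xi=\operatorname{diag}(\xi_i)$. Then

$$A=\operatorname{diag}(a_{ii})(I-P),\qquad A+\operatorname{diag}(b)=\operatorname{diag}(a_{ii}+b_i)(I-\Xi P).$$

By A1, the nonnegative matrices $P$ and $\Xi P$ and their principal submatrices have spectral radius less than 1. The expansion $\log\det(I-Y)=-\sum_m\operatorname{tr}(Y^m)/m$ therefore gives

$$\ell(X)=\sum_{i\in X}\log\left(1+\frac{b_i}{a_{ii}}\right)+\sum_{\omega\subset X}W(\omega). \tag{6.2}$$

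Now apply (4.4). The case of infinite $b_i$ follows by monotone convergence. □

Thus the nonlinearity of an eliminated equation reaches the outer iteration only through closed walks that join it to a retained equation. We set $\Lambda(N)=0$, in agreement with (6.1).

THEOREM 6.2. *Assume* A1, *and consider the sets $E$ that contain every $i$ with $b_i=\infty$.*

1. *$\Lambda(E)$ is nonincreasing and submodular.*
2. *Given prices $c_i$, a set minimizing $\Lambda(E)+\sum_{i\in E}c_i$ can be found with a number of evaluations of $\Lambda$ and arithmetic operations that is polynomial in $n$.*
3. *Minimizing $\Lambda(E)$ subject to a given upper bound on $|E|$ is NP-hard, even when all $b_i=1$.*

*Proof.* The first sum in (6.1) is modular and nonincreasing in $E$. For each $\omega$ the indicator of $\omega\not\subset E$ is nonincreasing and submodular. This proves part 1.

A real-valued submodular function on the subsets of a finite set can be minimized with polynomially many function evaluations and arithmetic operations [15]. Applying this to the indices with $b_i<\infty$ gives part 2.

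For part 3, take a connected graph on $n\ge2$ vertices with adjacency matrix $G$. Let $A=I-\epsilon G$ with $\epsilon=n^{-5}$, and let all $b_i=1$. In (6.2), each edge contributes $\frac34\epsilon^2$ through walks of length two. All longer walks together contribute at most $\sum_{m\ge3}(n\epsilon)^m\le\epsilon^2/2$. Hence

$$0\le\ell(E)-|E|\log2-\tfrac34\epsilon^2\,\mathrm{edges}(E)\le\tfrac12\epsilon^2.$$

By (4.4), minimizing $\Lambda$ means maximizing $\ell$, and $\ell$ is strictly increasing. An optimal set therefore has the largest permitted size and spans the most edges among sets of that size. It decides whether the graph has a clique of that size. □

## 7. Examples.

In both examples $A$ is the standard discrete Dirichlet Laplacian and the nonlinearity is confined to a set $H\subset E$. We take $b_i=\infty$ on $H$ and $b_i=0$ elsewhere, so that $\phi_i$ is an arbitrary convex nondecreasing $C^1$ function on $H$. Newton's method has no uniform rate on this class. Indeed, (4.3) with nothing eliminated and one nonlinear equation gives a lower bound that tends to 1 as its slope grows.

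**7.1. Elimination with a buffer.**

PROPOSITION 7.1. *Let the grid be a connected set of $n$ points of $\mathbb Z^d$. Suppose that $H$ and $V$ are at distance at least $\rho\ge1$ in the maximum norm. Then $\Lambda\le C_d\,n/\rho^d$, where $C_d$ depends only on $d$.*

*Proof.* Only walks meeting both $H$ and $V$ contribute to (6.1), and such a walk of length $m$ has weight $(2d)^{-m}/m$. It must move a distance $r=\lceil\rho/2\rceil$ from its starting point in one of the $2d$ coordinate directions. Reflect the rest of the walk in the corresponding hyperplane at its first arrival there. For each direction this is an injection into the walks that end at distance $2r$ in that direction.

Let $\pi_m(x)$ be the probability that simple random walk on $\mathbb Z^d$ moves by $x$ in $m$ steps. The Gaussian bound $\pi_m(x)\le Cm^{-d/2}\exp(-\|x\|_2^2/(Cm))$ holds with $C=C(d)$ [6]. Hence

$$\Lambda\le2d\,n\sum_{m\ge1}\frac{\pi_m(2re_1)}m\le C_d\,\frac n{\rho^d}.\qquad\square$$

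If the domain and the physical width of the buffer are fixed, $n/\rho^d$ stays bounded under refinement. The outer bounds of Theorems 4.1 and 5.2 are then independent of both the mesh and the nonlinearity.

**7.2. Elimination of an interval.** Let $A=\operatorname{tridiag}(-1,2,-1)$ on the points $i/(n+1)$. Take grid points $0<\alpha_1<\beta_1\le\beta_2<\alpha_2<1$. Let $H$ consist of the grid points in $[\beta_1,\beta_2]$ and $E$ of those in $(\alpha_1,\alpha_2)$. Letting the slopes on $H$ tend to infinity in (4.4) gives

$$e^\Lambda=\frac{\det A_{N\setminus H}\,\det A_E}{\det A\,\det A_{E\setminus H}}.$$

A block of $m$ consecutive points has determinant $m+1$. Therefore

$$\Lambda=\log\frac{\beta_1(1-\beta_2)(\alpha_2-\alpha_1)}{(\beta_1-\alpha_1)(\alpha_2-\beta_2)},$$

which does not depend on the mesh.

Let $n+1$ be a multiple of 100. Take $(\alpha_1,\alpha_2)=(0.48,0.52)$, roughly the window eliminated in [8, §7.1], and $[\beta_1,\beta_2]=[0.49,0.51]$. Then $\Lambda=\log96.04\approx4.56$.

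For a lower bound valid for every $k$, let $D_t$ equal $t$ on $H$ and zero elsewhere, and let $z$ be the indicator of $\{\alpha_1,\alpha_2\}$. Let $1/\chi(t)$ be the value of $S(D_t)^{-1}z$ at $\alpha_1$. Differences of the matrices $S(D_t)$ are supported on these two points, and the problem is symmetric about $1/2$. Hence

$$\bigl(I-S(D_{t'})S(D_t)^{-1}\bigr)z=\bigl(1-\chi(t')/\chi(t)\bigr)z.$$

For $t=0$ and $t=\infty$ the solutions are piecewise linear, and we find $\chi(\infty)/\chi(0)=\beta_1/(\beta_1-\alpha_1)=49$. Apply Proposition 4.2 to a chain $t_0>\dots>t_k=0$ with equal ratios $\chi(t_{j+1})/\chi(t_j)$, and let $t_0\to\infty$. With Theorem 4.1 this gives

$$\bigl(1-49^{-1/k}\bigr)^k\le R_k\le\left(2\sinh\frac{\log96.04}{2k}\right)^k.$$

In particular $R_{12}>2\times10^{-7}$ and $R_{15}<2\times10^{-8}$. On every one of these grids, the worst-case number of exact outer steps needed to reduce a nonnegative residual by $10^{-7}$ is between 13 and 15. Convexity is essential here: since $\kappa\ge49$, Theorem 4.5 gives a nondecreasing $\phi$ on $H$ for which the undamped iteration cycles.
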